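# METRIC NEARNESS AS A TRIANGLE PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repairing one violated triangle inequality can break others, which is why algorithms for metric nearness return to the same triangles many times. This paper asks how much of the final answer can be read from the violations of the input. For every complete, symmetric, nonnegative dissimilarity matrix on $n\ge3$ points, we prove that the least squares nearest metric results from a single simultaneous step of triangle fixing, applied to the original violations. The step sizes depend on the input, and they sum to at most $1-2/n$ over the triangles through any pair. They solve a semidefinite packing problem whose value is exactly the squared distance to the metric cone. It follows that a greedy edge-disjoint family of violated triangles determines the distance to the cone within a factor of 9 in every symmetric norm. Moreover, the least squares metric is within a factor of $3-6/n$ of nearest in all these norms at once, and for each $n$ no choice of metric guarantees a smaller factor. We also obtain a deterministic algorithm that approximates the least squares correction to relative accuracy $\varepsilon$ with $O(n^3(\varepsilon^{-2}+\log n))$ arithmetic operations and $O(n^2)$ storage.

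**Key words.** metric nearness, triangle fixing, triangle packing, symmetric norms, matrix nearness problems

**AMS subject classifications.** 05C12, 15A60, 54E35, 90C20, 90C22

## 1. Introduction

Suppose that a table of measured distances fails to be a metric. The obvious diagnostic is to list the triangles in which one side is too long, together with the amount of each excess. What we would like to know is different: how far the table is from a metric, and how it should be changed. This is the *metric nearness problem* of Brickell, Dhillon, Sra, and Tropp [3].

There is reason to doubt that the list is a good guide. Lengthening a side of one triangle may make it too long for a second triangle, whose repair may damage a third. The *triangle fixing* algorithm of [3] handles such interactions by cycling through all the inequalities until convergence, keeping a correction term for each. Conversely, a single wrong entry can be responsible for $n-2$ violations, so adding up the violations can greatly overstate the damage.

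We therefore ask the following question. *Can the nearest metric be assembled directly from the repairs requested by the violated triangles of the input, with each pair of points sharing one unit of weight among the triangles that contain it?* We show that for the $\ell_2$ norm the answer is yes, exactly. The resulting formula also controls the problem in the other symmetric norms.

Section 1.1 lists the results, and section 2 fixes notation. Section 3 proves the one-step formula. Section 4 treats other norms, section 5 develops an algorithm, and section 6 gives an application to MAX-CUT. Section 7 considers weighted problems, open questions, and earlier work.

### 1.1. Contributions of this paper

All entries of the input are assumed to be known and nonnegative. Except in section 7.1, all pairs carry the same weight.

Our main result, Theorem 3.1, identifies $\ell_2$ metric nearness with a packing problem on the violated triangles. Every optimal packing gives step sizes with which one simultaneous round of triangle fixing lands on the nearest metric. This is a structure theorem, and we do not claim that these step sizes are easier to compute than the metric itself.

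The theorem turns local information into global bounds. For $2\le p<\infty$ we compare the $\ell_p$ distance to the cone with a fractional triangle packing number, with the best possible constants independent of $n$ (Theorem 4.3). One greedy pass estimates the distance in every symmetric norm (Corollary 4.4). The closest earlier result is due to Fan [8], who bounds the *number* of entries that must change in terms of edge-disjoint violated triangles. Our bounds concern the *sizes* of the changes.

When only decreases are allowed, one metric is nearest in every $\ell_p$ norm [3, Lemma 4.1]. We determine exactly what survives when both directions are allowed. The best factor that a single metric can guarantee for all symmetric norms is $3-6/n$, and least squares attains it (Theorems 4.1 and 4.2).

Finally, we derive a triangle fixing algorithm that stores no dual variables and whose relative error after $k$ sweeps is at most $12/\sqrt k$, whatever the value of $n$ (Theorem 5.2).

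## 2. Problem formulation

Let $n\ge3$, and put
$$N=\binom n2,\qquad \lambda=1-\frac2n .$$
We identify a symmetric matrix with zero diagonal with a vector in $\mathbb R^N$, indexed by unordered pairs $f=ij$. All norms and inner products refer to this vector. A *dissimilarity matrix* is such a matrix with nonnegative entries.

A *triangle* is a triple $T=(i,k,j)$ of distinct points, identified with $(j,k,i)$. Its *long side* is $ij$, and its *short sides* are $ik$ and $kj$. We write $f\in T$ if $f$ is one of the three sides, and we set
$$\mathbf a_T=\mathbf 1_{ik}+\mathbf 1_{kj}-\mathbf 1_{ij}.$$
The metric cone is
$$\mathcal M=\{\mathbf X:\langle \mathbf a_T,\mathbf X\rangle\ge0\text{ for all }T\}.$$
As in [3], distinct points may be at distance zero.

Fix a dissimilarity matrix $\mathbf D$. The *violation* of $T$ is
$$v_T=\max\{0,-\langle\mathbf a_T,\mathbf D\rangle\},$$
and $T$ is *violated* if $v_T>0$. Because $\mathbf D$ is nonnegative, any three points carry at most one violated triangle. Fixing $T$ on its own means adding $\frac13v_T\mathbf a_T$ to $\mathbf D$.

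For a given norm, let $\operatorname{dist}(\mathbf D)=\min_{\mathbf X\in\mathcal M}\|\mathbf X-\mathbf D\|$. We write $\operatorname{dist}_p$ when the norm is $\ell_p$. Throughout, $\mathbf M$ is the $\ell_2$-nearest metric and $\mathbf E=\mathbf M-\mathbf D$. Call $T$ *tight* if $\langle\mathbf a_T,\mathbf M\rangle=0$. The optimality conditions say that
$$\mathbf E=\sum_{T\text{ tight}}z_T\mathbf a_T\quad\text{for some }\mathbf z\ge\mathbf 0. \tag{2.1}$$
In particular,
$$\langle\mathbf E,\mathbf M\rangle=0\qquad\text{and}\qquad\langle\mathbf E,\mathbf X\rangle\ge0\quad\text{for all }\mathbf X\in\mathcal M. \tag{2.2}$$

### 2.1. Packings of violated triangles

Let $\mathbf w$ assign a nonnegative weight to each violated triangle. Define the *load* of a pair $f$, and an $N\times N$ matrix, by
$$L_f=\sum_{T\ni f}w_T,\qquad \mathbf H_{\mathbf w}=\sum_Tw_T\,\mathbf a_T\mathbf a_T^{\top}.$$
We call $\mathbf w$ a *fractional packing* if every load is at most one. We call it a *spectral packing* if $\mathbf H_{\mathbf w}\preceq\mathbf I$ in the semidefinite order. The second condition is the stronger one.

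**Lemma 2.1 (loads).** *Column $f$ of $\mathbf H_{\mathbf w}$ has diagonal entry $L_f$, and the absolute values of its other entries sum to $2L_f$. If $\mathbf w$ is a spectral packing, then $L_f\le\lambda$ for every $f$.*

*Proof.* At most $n-2$ violated triangles contain $f$, and no two of them share another side. Each such triangle $T$ therefore contributes $w_T$ to the diagonal entry and supplies two off-diagonal entries $\pm w_T$ of its own. This proves the first claim.

If $\mathbf 0\preceq\mathbf H_{\mathbf w}\preceq\mathbf I$, then $\mathbf H_{\mathbf w}^2\preceq\mathbf H_{\mathbf w}$. Comparing diagonal entries and using the Cauchy–Schwarz inequality, we get
$$L_f\ \ge\ L_f^2+2\sum_{T\ni f}w_T^2\ \ge\ \Big(1+\frac2{n-2}\Big)L_f^2=\frac{L_f^2}{\lambda}.\qquad\square$$

### 2.2. Symmetric norms

A norm on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the sum of the $k$ largest absolute entries. Such a norm is nondecreasing in the absolute value of each coordinate. We need the following classical fact.

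**Lemma 2.2.** *If every row and every column of $\mathbf K$ has absolute sum at most $c$, then $\|\mathbf K\mathbf x\|\le c\|\mathbf x\|$ for every symmetric norm.*

*Proof.* Entrywise, $|\mathbf K|\le c\,\mathbf S$ for some doubly stochastic $\mathbf S$, so $|\mathbf K\mathbf x|\le c\,\mathbf S|\mathbf x|$. By Birkhoff's theorem, $\mathbf S$ is a convex combination of permutation matrices. $\square$

We also use the Riesz–Thorin theorem [2, Theorem 1.1.1]. If a complex linear map has norm at most $c_0$ between $L^{p_0}$ spaces and at most $c_1$ between $L^{p_1}$ spaces, then it has norm at most $c_0^{1-\theta}c_1^\theta$ between the corresponding $L^p$ spaces, where $1/p=(1-\theta)/p_0+\theta/p_1$ and $0\le\theta\le1$. All the endpoint bounds to which we apply it hold over the complex numbers.

## 3. Triangle fixing in one step

**Theorem 3.1 (packing formula).** *For every dissimilarity matrix $\mathbf D$,*
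$$\operatorname{dist}_2(\mathbf D)^2=\max\Big\{\sum_Tw_Tv_T^2:\ \mathbf w\text{ is a spectral packing}\Big\}. \tag{3.1}$$
*Every maximizer $\mathbf w$ satisfies*
$$\mathbf M=\mathbf D+\sum_Tw_Tv_T\,\mathbf a_T,\qquad \sum_{T\ni f}w_T\le1-\frac2n\quad\text{for all pairs }f. \tag{3.2}$$

The difficulty lies in pairs of triangles with $\langle\mathbf a_T,\mathbf a_U\rangle<0$, for which fixing one harms the other. We show that two such tight triangles always belong to a group of four on the same four points. If the multipliers in (2.1) are chosen well, the positive interactions inside each group outweigh the negative ones.

### 3.1. Four points

In this subsection and the next, assume that $d_f>0$ for all pairs $f$. Then $m_f>0$ for all $f$ as well. Indeed, the entrywise maximum of $\mathbf M$ and the constant $\min_fd_f$ is a metric that is at least as close to $\mathbf D$, so it equals $\mathbf M$.

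Two tight triangles on the same three points would force a zero distance. Hence distinct tight triangles $T,U$ share at most one side. The number
$$g_{TU}=\langle\mathbf a_T,\mathbf a_U\rangle$$
is zero unless they share a side, in which case they span exactly four points. It then equals $-1$ if the common side is long in one triangle and short in the other, and $+1$ otherwise.

**Lemma 3.2 (exchange).** *Let $T,T'$ be tight with $g_{TT'}=-1$. Their four points carry exactly two further tight triangles $U,U'$, and*
$$\mathbf a_T+\mathbf a_{T'}=\mathbf a_U+\mathbf a_{U'},\qquad g_{UU'}=-1,\qquad g_{TU}=g_{TU'}=g_{T'U}=g_{T'U'}=1.$$

*Proof.* After interchanging $T$ and $T'$ if necessary, label the points so that $T=(h,i,j)$ and $T'=(h,j,k)$. Put $U=(i,j,k)$ and $U'=(h,i,k)$. Both sums equal
$$\mathbf 1_{hi}+\mathbf 1_{ij}+\mathbf 1_{jk}-\mathbf 1_{hk}.$$
The nonnegative numbers $\langle\mathbf a_U,\mathbf M\rangle$ and $\langle\mathbf a_{U'},\mathbf M\rangle$ therefore add up to zero, so $U$ and $U'$ are tight. This accounts for all four three-point subsets.

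The side $ik$ is long in $U$ and short in $U'$. Each of $hi$, $ij$, $jk$ is short in both triangles that contain it, and $hk$ is long in both. This gives the inner products. $\square$

### 3.2. The multipliers of least norm

The vectors $\mathbf z$ satisfying (2.1) form a nonempty closed convex set. Let $\mathbf z$ now be its element of least Euclidean norm. For tight $T$, put
$$u_T=-\langle\mathbf a_T,\mathbf D\rangle=\langle\mathbf a_T,\mathbf E\rangle=\sum_Ug_{TU}z_U.$$

**Lemma 3.3.** *For all real numbers $\xi_T$ indexed by the tight triangles,*
$$\Big\|\sum_Tz_T\xi_T\mathbf a_T\Big\|_2^2\le\sum_Tz_Tu_T\xi_T^2. \tag{3.3}$$

*Proof.* The right side minus the left side is
$$\sum_{T,U}g_{TU}z_Tz_U(\xi_T^2-\xi_T\xi_U)=\sum_{\{T,U\}}g_{TU}z_Tz_U(\xi_T-\xi_U)^2, \tag{3.4}$$
where the second sum runs over unordered pairs of distinct tight triangles. Group its nonzero terms according to the four points spanned by $T$ and $U$. We show that every group has a nonnegative sum.

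Only a group containing a negative term needs an argument. Such a group has triangles $T,T'$ with $g_{TT'}=-1$ and $z_T,z_{T'}>0$. Let $U,U'$ be as in Lemma 3.2, and set
$$\alpha=z_T+z_{T'},\qquad\beta=z_U+z_{U'}.$$
For small $t>0$, subtracting $t$ from $z_T,z_{T'}$ and adding it to $z_U,z_{U'}$ preserves (2.1). It changes $\|\mathbf z\|_2^2$ by $2t(\beta-\alpha)+4t^2$. Minimality gives $\beta\ge\alpha>0$. If $z_U$ and $z_{U'}$ are both positive, the opposite move is also available, and then $\beta=\alpha$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $\xi_T,\xi_{T'}$ under the probabilities $z_T/\alpha,\ z_{T'}/\alpha$. Define $\mu'$ and $\tau^2$ in the same way from $U,U'$. Then
$$z_Tz_{T'}(\xi_T-\xi_{T'})^2=\alpha^2\sigma^2,\qquad z_Uz_{U'}(\xi_U-\xi_{U'})^2=\beta^2\tau^2,$$
while the four terms with coefficient $+1$ sum to $\alpha\beta\big(\sigma^2+\tau^2+(\mu-\mu')^2\big)$. The total for the group is
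$$\alpha\beta(\mu-\mu')^2+\alpha(\beta-\alpha)\sigma^2+\beta(\alpha-\beta)\tau^2.$$
The first two terms are nonnegative. The third vanishes, because either $\alpha=\beta$, or else $z_Uz_{U'}=0$ and so $\tau=0$. $\square$

### 3.3. Proof of Theorem 3.1

We first construct a spectral packing with
$$\mathbf E=\sum_Tw_Tv_T\mathbf a_T. \tag{3.5}$$

Suppose that all $d_f>0$. Taking $\boldsymbol\xi$ to be the indicator of one triangle in (3.3) gives $3z_T^2\le z_Tu_T$. Thus every triangle with $z_T>0$ is violated and has $v_T=u_T$. Put $w_T=z_T/v_T$ for these triangles and $w_T=0$ for the others. Then (3.5) is just (2.1).

Given $\mathbf y\in\mathbb R^N$, apply (3.3) with $\xi_T=\langle\mathbf a_T,\mathbf y\rangle/v_T$ on the support of $\mathbf z$. The result is
$$\|\mathbf H_{\mathbf w}\mathbf y\|_2^2\le\langle\mathbf y,\mathbf H_{\mathbf w}\mathbf y\rangle.$$
All eigenvalues of $\mathbf H_{\mathbf w}$ therefore lie in $[0,1]$, and $\mathbf w$ is a spectral packing.

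For general $\mathbf D$, add $t>0$ to every $d_f$ and let $t\to0$. Extend the resulting weights by zero to all triangles. They lie in $[0,1/3]$, so a subsequence converges. The violations and the Euclidean projection depend continuously on the input, so (3.5) and $\mathbf H_{\mathbf w}\preceq\mathbf I$ pass to the limit. A triangle that is not violated by $\mathbf D$ is not violated by any of the shifted inputs, so its weight remains zero.

Now let $\mathbf w$ be any spectral packing. Since $\mathbf M$ is a metric, $0<v_T\le\langle\mathbf a_T,\mathbf E\rangle$ for every violated $T$. Hence
$$\sum_Tw_Tv_T^2\ \le\ \sum_Tw_T\langle\mathbf a_T,\mathbf E\rangle^2=\langle\mathbf E,\mathbf H_{\mathbf w}\mathbf E\rangle\ \le\ \|\mathbf E\|_2^2. \tag{3.6}$$
For the packing in (3.5), equation (2.2) gives
$$\|\mathbf E\|_2^2=-\langle\mathbf E,\mathbf D\rangle=\sum_Tw_Tv_T^2.$$
This proves (3.1).

For any maximizer, both inequalities in (3.6) are equalities. The first gives $v_T=\langle\mathbf a_T,\mathbf E\rangle$ whenever $w_T>0$. The second gives $\mathbf H_{\mathbf w}\mathbf E=\mathbf E$, because $\mathbf I-\mathbf H_{\mathbf w}\succeq\mathbf 0$. Together they yield the formula in (3.2), and Lemma 2.1 supplies the load bound. $\square$

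*Remarks.* Three consequences are immediate.

1. No entry changes by more than $\lambda$ times the largest violation of a triangle containing it.
2. If no triangle is violated more in $\mathbf D$ than in another dissimilarity matrix $\mathbf D'$, then $\operatorname{dist}_2(\mathbf D)\le\operatorname{dist}_2(\mathbf D')$. The slack in the satisfied inequalities plays no role.
3. If $\mathbf D$ can be made metric by changing $k$ entries, then those entries meet every violated triangle, so $\sum_Tw_T\le k$. By the Cauchy–Schwarz inequality, $\|\mathbf E\|_1\le3\sum_Tw_Tv_T\le\sqrt{9k}\,\|\mathbf E\|_2$. This is the bound obeyed by a vector with $9k$ nonzero entries.

## 4. Metric nearness for other norms

In this section, $\mathbf w$ is a maximizer in (3.1).

### 4.1. One metric for all symmetric norms

Call a nonnegative vector $\mathbf b\in\mathbb R^N$ a *budget* if
$$\sum_{f\in T}b_f\ge v_T\qquad\text{for every triangle }T.$$
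A budget allows each triangle to be repaired in isolation. It ignores both the directions of the repairs and their effects on other triangles. For every metric $\mathbf X$, the vector $|\mathbf X-\mathbf D|$ is a budget.

**Theorem 4.1.** *For every symmetric norm and every budget $\mathbf b$,*
$$\|\mathbf M-\mathbf D\|\le\Big(3-\frac6n\Big)\|\mathbf b\|. \tag{4.1}$$
*For every symmetric norm and every metric $\mathbf X$,*
$$\|\mathbf M-\mathbf D\|\le\Big(3-\frac6n\Big)\|\mathbf X-\mathbf D\|,\qquad \|\mathbf M-\mathbf X\|\le\Big(2-\frac2n\Big)\|\mathbf X-\mathbf D\|. \tag{4.2}$$
*For the $\ell_p$ norm, $1\le p\le\infty$, each factor in (4.2) may be raised to the power $|1-2/p|$.*

*Proof.* By (3.2),
$$|e_f|\le\sum_{T\ni f}w_T\sum_{f'\in T}b_{f'}=(|\mathbf H_{\mathbf w}|\,\mathbf b)_f,$$
where the absolute value of the matrix is taken entrywise. By Lemma 2.1, this symmetric matrix has row sums at most $3\lambda$. Lemma 2.2 gives (4.1).

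Given $\mathbf X$, we have $\langle\mathbf a_T,\mathbf X-\mathbf D\rangle\ge v_T$ for every violated $T$. Therefore
$$w_T'=\frac{w_Tv_T}{\langle\mathbf a_T,\mathbf X-\mathbf D\rangle}\in[0,w_T]$$
defines a spectral packing. With $\mathbf H'=\mathbf H_{\mathbf w'}$, formula (3.2) becomes
$$\mathbf M-\mathbf D=\mathbf H'(\mathbf X-\mathbf D),\qquad \mathbf X-\mathbf M=(\mathbf I-\mathbf H')(\mathbf X-\mathbf D).$$
Let $L'_f\le\lambda$ be the loads of $\mathbf w'$. The absolute row sums of $\mathbf H'$ are $3L_f'\le3\lambda$. Those of $\mathbf I-\mathbf H'$ are $(1-L_f')+2L_f'\le1+\lambda$. Lemma 2.2 gives (4.2). Both matrices have spectral norm at most one, so the last claim follows by interpolating between $p=2$ and $p=1$ or $p=\infty$. $\square$

The second inequality in (4.2) concerns denoising. If $\mathbf D$ is a noisy observation of a true metric $\mathbf X$, then least squares repair never more than doubles the error, whichever symmetric norm measures it.

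The next result shows that the constants in (4.1) and (4.2) cannot be improved by using a different metric in place of $\mathbf M$.

**Theorem 4.2 (optimality).** *Let $n\ge3$.*

(a) *There is a nonmetric dissimilarity matrix $\mathbf D$ with the following property. For every metric $\mathbf Y$, there are $p\in\{1,\infty\}$ and a metric $\mathbf X$ such that*
$$\|\mathbf Y-\mathbf D\|_p\ge\Big(3-\frac6n\Big)\operatorname{dist}_p(\mathbf D),\qquad\|\mathbf Y-\mathbf X\|_p\ge\Big(2-\frac2n\Big)\|\mathbf X-\mathbf D\|_p.$$

(b) *There is a dissimilarity matrix with a nonzero budget $\mathbf b$ such that $\operatorname{dist}_\infty(\mathbf D)\ge(3-6/n)\|\mathbf b\|_\infty$.*

*Proof.* (a) Write $[x,y]$ for the matrix with entry $x$ on the pair $12$ and entry $y$ on all other pairs. Let $\mathbf D=[3,1]$. The matrices
$$\mathbf X_1=[2,1],\qquad\mathbf X_2=[8/3,4/3],\qquad\mathbf X_3=[4,2]$$
are metrics, with $\|\mathbf X_1-\mathbf D\|_1=1$, $\|\mathbf X_2-\mathbf D\|_\infty=1/3$, and $\|\mathbf X_3-\mathbf D\|_\infty=1$.

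Given $\mathbf Y$, put $s=3-y_{12}$. For each $k\ge3$, the triangle inequality gives
$$|y_{1k}-1|+|y_{2k}-1|\ge1-s. \tag{4.3}$$
If $s\ge\lambda$, take $p=\infty$. Then $\|\mathbf Y-\mathbf D\|_\infty\ge\lambda\ge3\lambda\operatorname{dist}_\infty(\mathbf D)$, and $\|\mathbf Y-\mathbf X_3\|_\infty\ge1+\lambda$.

If $s<\lambda$, take $p=1$. By (4.3),
$$\|\mathbf Y-\mathbf D\|_1\ge s+(n-2)(1-s)\ge3\lambda,\qquad \|\mathbf Y-\mathbf X_1\|_1\ge(n-1)(1-s)\ge1+\lambda.$$

(b) Let $d_{ij}=2|i-j|-1$ for $i\ne j$. Every violation is $0$ or $1$, so the constant $1/3$ is a budget. However,
$$d_{1n}-\sum_{i<n}d_{i,i+1}=n-2.$$
Any metric must therefore change one of these $n$ entries by at least $(n-2)/n$. $\square$

### 4.2. The distance as a packing number

For $1\le p<\infty$, define
$$\nu_p(\mathbf D)=\max\Big\{\sum_Tq_Tv_T^p:\ \mathbf q\text{ is a fractional packing}\Big\}.$$

**Theorem 4.3.** *For every dissimilarity matrix and $1\le p<\infty$,*
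$$3^{1-p}\,\nu_p(\mathbf D)\ \le\ \operatorname{dist}_p(\mathbf D)^p\ \le\ \max\{1,3^{2-p}\}\,\nu_p(\mathbf D).$$
*For $p\ge2$, both constants are the best possible ones that are independent of $n$.*

*Proof.* For a metric $\mathbf X$, Hölder's inequality gives $v_T^p\le3^{p-1}\sum_{f\in T}|x_f-d_f|^p$. Summing against a fractional packing proves the lower bound.

For the upper bound, regard $\mathbf w$ as a measure on the triangles, and consider the map
$$\mathbf S\boldsymbol\xi=\sum_Tw_T\xi_T\mathbf a_T$$
from $L^p(\mathbf w)$ to $\ell_p$. Its norm is at most $3$ for $p=1$. It is at most $1$ for $p=2$, because $\mathbf S\mathbf S^*=\mathbf H_{\mathbf w}$. It is also at most $1$ for $p=\infty$, by the load bound. Since $\mathbf E=\mathbf S\mathbf v$, interpolation yields
$$\|\mathbf E\|_p^p\le\max\{1,3^{2-p}\}\sum_Tw_Tv_T^p.$$
The last sum is at most $\nu_p(\mathbf D)$.

For sharpness, take $\mathbf D=[3,1]$ again. All its violated triangles share the side $12$, so $\nu_p=1$. When $n=3$, the metric $\mathbf X_2$ attains the lower bound. For general $n$, (4.3) gives
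$$\operatorname{dist}_p(\mathbf D)^p\ge\min_{0\le s\le1}\big\{s^p+2^{1-p}(n-2)(1-s)^p\big\},$$
and the right side tends to $1$ as $n\to\infty$. $\square$

No optimization is needed if a constant factor suffices. Sort the violated triangles by decreasing violation, and keep each one that shares no side with a triangle already kept. Let $\boldsymbol\gamma\in\mathbb R^N$ equal $v_T/3$ on the three sides of each kept triangle $T$, and zero elsewhere. Thus $\boldsymbol\gamma$ records the sizes of the changes made by fixing only the kept triangles. It takes $O(n^3\log n)$ operations to compute.

**Corollary 4.4 (greedy estimate).** *For every symmetric norm,*
$$\|\boldsymbol\gamma\|\le\operatorname{dist}(\mathbf D)\le9\|\boldsymbol\gamma\|.$$
*For $\ell_p$ with $2\le p\le\infty$, the factor $9$ may be replaced by $3$.*

*Proof.* Let $\mathbf X$ be a metric. Averaging the entries of $|\mathbf X-\mathbf D|$ within each kept triangle gives a vector that dominates $\boldsymbol\gamma$. By Lemma 2.2, this averaging does not increase the norm, which proves the lower bound.

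Every violated triangle $T$ has a side $f$ with $3\gamma_f\ge v_T$. Hence $3\boldsymbol\gamma$ is a budget, and (4.1) gives the factor $9$. The same observation gives $\nu_p(\mathbf D)\le\sum_f(3\gamma_f)^p$. Theorem 4.3 then gives the factor $3$ for $2\le p<\infty$, and $p=\infty$ follows by taking the limit. $\square$

## 5. A triangle fixing algorithm without dual variables

The algorithm of [3] maintains a dual variable for each of the $3\binom n3$ inequalities. By Theorem 4.3, an edge-disjoint family of triangles already accounts for a fixed fraction of the distance to the cone. Such a family has only $O(n^2)$ members, and it can be selected in one sweep by the replacement rule used for streaming matchings in [9]. Algorithm 5.1 alternates this selection with a step back toward the input.

**Algorithm 5.1.** Triangle fixing by packings.

```
FIX(B)
  F ← empty family
  foreach triangle T, in any order
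    r_T ← max{0, −<a_T, B>}
    C ← members of F that share a side with T
    if r_T² > 2 Σ_{U∈C} r_U²  then  F ← (F \ C) ∪ {T}
  end foreach
  return B + (1/3) Σ_{T∈F} r_T a_T

METRIC_NEARNESS_BY_PACKING(D, ε)
  B ← D
  repeat ⌈576/ε²⌉ times                              {Phase 1}
    B ← point of least ℓ2 norm on the segment [D, FIX(B)]
  repeat ⌈36 ln(3N)⌉ times                           {Phase 2}
    B ← FIX(B)
  add the largest violation of B to every off-diagonal entry
  return B
```

If we record for each pair the member of $F$ that contains it, a call to FIX uses $O(n^3)$ operations and $O(n^2)$ storage.

**Lemma 5.1 (one sweep).** *If $\mathbf B$ is a dissimilarity matrix, then so is $\mathbf B'=\mathrm{FIX}(\mathbf B)$, and*
$$\|\mathbf B'-\mathbf X\|_2^2\le\|\mathbf B-\mathbf X\|_2^2-\tfrac1{36}\operatorname{dist}_2(\mathbf B)^2\qquad\text{for all }\mathbf X\in\mathcal M. \tag{5.1}$$

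*Proof.* In each fixed triangle, the short sides increase and the long side becomes their sum. Thus $\mathbf B'$ is nonnegative.

Give $T$ the weight $r_T^2$, and let $R$ be the final weight of $F$. Accepting $T$ raises the weight of $F$ by at least $r_T^2/2$. The triangles that are ever accepted therefore have total weight at most $2R$. Let $\eta_f$ be the largest weight of an accepted triangle containing $f$, or zero if there is none. Then $\sum_f\eta_f\le6R$.

Every triangle satisfies $r_T^2\le2\sum_{f\in T}\eta_f$. This is clear if $T$ was accepted. Otherwise it follows from the failed test, since the members of $C$ occupy different sides of $T$. Summing against a fractional packing and applying Theorem 4.3, we get
$$\operatorname{dist}_2(\mathbf B)^2\le\nu_2(\mathbf B)\le12R.$$

The vectors $\mathbf a_T$, $T\in F$, are orthogonal. So $\mathbf B'$ is the projection of $\mathbf B$ onto the intersection of the corresponding half-spaces, which contains $\mathcal M$. Hence
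$$\|\mathbf B'-\mathbf X\|_2^2\le\|\mathbf B-\mathbf X\|_2^2-\|\mathbf B'-\mathbf B\|_2^2,$$
and $\|\mathbf B'-\mathbf B\|_2^2=R/3$. $\square$

**Theorem 5.2 (convergence).** *Let $\mathbf D$ be a dissimilarity matrix and let $\varepsilon>0$. After $k\ge1$ steps of Phase 1, the iterate satisfies*
$$\|\mathbf B_k-\mathbf M\|_2\le\frac{12}{\sqrt k}\,\|\mathbf M-\mathbf D\|_2.$$
*The output is a metric $\widehat{\mathbf M}$ with $\|\widehat{\mathbf M}-\mathbf M\|_2\le\varepsilon\|\mathbf M-\mathbf D\|_2$. The algorithm performs $O(n^3(\varepsilon^{-2}+\log n))$ arithmetic operations and stores $O(n^2)$ numbers.*

*Proof.* We may assume $\mathbf E\neq\mathbf 0$. All iterates are dissimilarity matrices. In Phase 1, $\mathbf Y_k=\mathbf B_k-\mathbf D$ is a nonnegative combination of the vectors $\mathbf a_T$, so $\langle\mathbf Y_k,\mathbf M\rangle\ge0$. The choice of the point of least norm gives $\langle\mathbf B_k,\mathbf Y_k\rangle\le0$. Both statements also hold for $k=0$.

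Put $\delta_k=\|\mathbf B_k\|_2^2-\|\mathbf M\|_2^2$. Since $\mathbf B_k-\mathbf M=\mathbf Y_k-\mathbf E$, equation (2.2) gives
$$\delta_k=\|\mathbf B_k-\mathbf M\|_2^2+2\langle\mathbf M,\mathbf Y_k\rangle\ge\|\mathbf B_k-\mathbf M\|_2^2.$$
Let $\mathbf X_k$ be the metric nearest to $\mathbf B_k$. Using (2.2) again,
$$\delta_k\le2\langle\mathbf B_k,\mathbf Y_k-\mathbf E\rangle\le2\langle\mathbf E,\mathbf X_k-\mathbf B_k\rangle\le2\|\mathbf E\|_2\operatorname{dist}_2(\mathbf B_k).$$
Now (5.1) with $\mathbf X=\mathbf 0$ yields
$$\delta_{k+1}\le\delta_k-\frac{\delta_k^2}{144\|\mathbf E\|_2^2}.$$
As long as the sequence is positive, its reciprocal increases by at least $1/(144\|\mathbf E\|_2^2)$ at each step. Therefore $\delta_k\le144\|\mathbf E\|_2^2/k$, which proves the first claim.

Phase 1 thus ends within $\varepsilon\|\mathbf E\|_2/2$ of $\mathbf M$. By (5.1), a step of Phase 2 does not increase the distance to $\mathbf M$, and it multiplies the squared distance to $\mathcal M$ by at most $35/36$. At the end of Phase 2, the distance to $\mathcal M$ is at most $\varepsilon\|\mathbf E\|_2/(2\sqrt{3N})$. The largest violation $\rho$ is at most $\sqrt3$ times this distance. Adding $\rho$ to every pair produces a metric and moves the iterate by $\rho\sqrt N\le\varepsilon\|\mathbf E\|_2/2$. The operation and storage counts follow from those of FIX. $\square$

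## 6. An application to clustering

MAX-CUT has a randomized approximation scheme on metrics [7]. In [3, Theorem 5.1] this is extended to nonmetric data by first solving the $\ell_1$ nearness problem. The proof there counts each pair twice, so in our normalization its additive loss is $(2-\varepsilon)\operatorname{dist}_1(\mathbf D)$. The packing formula shows that the least squares metric gives essentially the same guarantee, without the factor $3$ that Theorem 4.1 would introduce.

Write $\operatorname{cut}_S(\mathbf D)=\sum_{i\in S,\,j\notin S}d_{ij}$, and let $\operatorname{maxcut}(\mathbf D)$ be its maximum over $S$.

**Theorem 6.1.** *Let $0\le\varepsilon\le1$, and let $\mathbf M$ be the $\ell_2$-nearest metric to the dissimilarity matrix $\mathbf D$. If $\operatorname{cut}_S(\mathbf M)\ge(1-\varepsilon)\operatorname{maxcut}(\mathbf M)$, then*
$$\operatorname{cut}_S(\mathbf D)\ge(1-\varepsilon)\operatorname{maxcut}(\mathbf D)-\Big(2-\frac4n\Big)\operatorname{dist}_1(\mathbf D).$$

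*Proof.* For every set $S'$ and every triangle $T$, the number $\operatorname{cut}_{S'}(\mathbf a_T)$ is $0$ or $2$. Since $\mathbf w/\lambda$ is a fractional packing, (3.2) and Theorem 4.3 give
$$0\le\operatorname{cut}_{S'}(\mathbf M)-\operatorname{cut}_{S'}(\mathbf D)\le2\sum_Tw_Tv_T\le2\lambda\,\nu_1(\mathbf D)\le2\lambda\operatorname{dist}_1(\mathbf D).$$
The lower bound shows that $\operatorname{maxcut}(\mathbf M)\ge\operatorname{maxcut}(\mathbf D)$. The upper bound, applied to $S$, completes the proof. $\square$

## 7. Discussion

All the upper bounds above come from Theorem 3.1, which in turn rests on an exchange among four points. That exchange depends on the inner product as well as on the cone, as the weighted problem shows.

### 7.1. Variations

Weights expressing confidence in the measurements are proposed in [3, section 7.1]. Let $\mathbf C=\operatorname{diag}(c_f)$ with all $c_f>0$, and let $\mathbf M_{\mathbf C}$ minimize $\sum_fc_f(x_f-d_f)^2$ over $\mathcal M$.

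**Theorem 7.1 (weights).** *For $n\ge4$, the following are equivalent.*

(a) *There are positive numbers $\pi_1,\dots,\pi_n$ with $c_{ij}=\pi_i\pi_j$.*

(b) *For every dissimilarity matrix $\mathbf D$, there are nonnegative weights on its violated triangles such that $\mathbf H_{\mathbf w}\preceq\mathbf C$ and $\mathbf C(\mathbf M_{\mathbf C}-\mathbf D)=\sum_Tw_Tv_T\mathbf a_T$.*

*Proof.* Assume (a). The optimality conditions read $\mathbf C(\mathbf M_{\mathbf C}-\mathbf D)=\sum_{T\text{ tight}}z_T\mathbf a_T$ with $\mathbf z\ge\mathbf 0$. Let $\pi_T$ be the product of $\pi_i$ over the points of $T$. Choose $\mathbf z$ to minimize $\sum_Tz_T^2/\pi_T$, and put $\zeta_T=z_T/\pi_T$.

Replace $g_{TU}$ by $\tilde g_{TU}=\mathbf a_T^\top\mathbf C^{-1}\mathbf a_U$, so that $-\langle\mathbf a_T,\mathbf D\rangle=\sum_U\tilde g_{TU}z_U$ for tight $T$. If $T$ and $U$ share a side, and $P$ is the product of $\pi_i$ over their four points, then
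$$\tilde g_{TU}z_Tz_U=P\,g_{TU}\,\zeta_T\zeta_U.$$
The exchange used in Lemma 3.3 changes the new objective at the rate $2(\zeta_U+\zeta_{U'}-\zeta_T-\zeta_{T'})$. The calculation for each group therefore applies with $\boldsymbol\zeta$ in place of $\mathbf z$. It proves (3.3) with $\mathbf C^{-1/2}\mathbf a_T$ in place of $\mathbf a_T$. The construction and limiting argument of section 3.3 now give the formula in (b), together with $\mathbf C^{-1/2}\mathbf H_{\mathbf w}\mathbf C^{-1/2}\preceq\mathbf I$.

Assume (b). Take $d_{12}=d_{23}=d_{34}=1$ and $d_{14}=4$, and give all other pairs the value $2$. Only $(1,2,4)$ and $(1,3,4)$ are violated. Let $z$ and $z'$ be their coefficients in (b), which are not both zero. The triangles $(1,2,3)$ and $(2,3,4)$ have no slack in $\mathbf D$, and the entry $23$ is unchanged. Since $\mathbf M_{\mathbf C}$ is a metric,
$$\frac z{c_{12}}\ge\frac{z'}{c_{13}},\qquad\frac{z'}{c_{34}}\ge\frac z{c_{24}}.$$
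Thus both coefficients are positive, and $c_{13}c_{24}\ge c_{12}c_{34}$.

Relabeling the points shows that $c_{ij}c_{kl}=c_{ik}c_{jl}$ for all distinct $i,j,k,l$. Consequently $\pi_i=(c_{ij}c_{ik}/c_{jk})^{1/2}$ does not depend on $j$ and $k$, and $\pi_i\pi_j=c_{ij}$. $\square$

### 7.2. Open problems

We have not determined the best upper constant in Theorem 4.3 for $1\le p<2$. For $p=1$, the theorem places it between $1$ and $3$. We also do not know whether the increase-only problem has a packing formula. Finally, Theorem 5.2 concerns Algorithm 5.1. It would be interesting to know whether the cyclic algorithm of [3] also reaches a fixed relative accuracy in a number of sweeps independent of $n$.

### 7.3. Related work

The closest results concern the number of entries that must be changed to obtain a metric, a problem studied in [5, 10] and elsewhere. Tan and Teske [18] relate this number to edge-disjoint violated triangles when the distances lie in a bounded range. Fan [8] removes the restriction, showing that at most $18.522|\mathcal F|$ changes suffice for any maximal edge-disjoint family $\mathcal F$ of violated triangles. The same paper proves that every $\ell_1$-nearest metric changes at most $6.174$ times as many entries as necessary. These proofs select a packing of cycles by maximizing entropy and then exchange pieces of paths. Our choice of least-norm multipliers has a similar purpose, but it leads to an exact identity for the sizes of the changes.

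Several ingredients of section 3 are classical. The tightness assertion in Lemma 3.2 is the transitivity of metric betweenness, due to Menger [16]. For a Gram matrix with nonnegative entries, identity (3.4) gives the diagonal bound used by Lee and Seung [14]. What Lemma 3.3 adds is that the bound survives the negative entries of the triangle system.

Simultaneous weighted projection steps go back to Cimmino [4]. For skew-symmetric data constrained by triangle *equalities*, the least squares solution on a complete graph is a row average [13], which can be written as one such step with all weights equal to $1/n$. Formula (3.2) is an analogue for inequalities. Guarantees for many norms at once are familiar in scheduling [1] and in correlation clustering [6], where the norm is applied to the errors of the individual vertices.

The storage required by triangle fixing has been reduced in practice by keeping only nonzero multipliers [20], by forgetting inactive constraints [17], and by generating constraints as needed [19]. Li, Yu, and Ma [15] avoid multipliers by using Halpern's idea [12] of pulling the iterate back toward the input. Phase 1 of Algorithm 5.1 also pulls back in this way, and the recurrence for $\delta_k$ is the familiar one from the Frank–Wolfe method [11]. The new ingredient is Lemma 5.1, whose constant is independent of $n$ because of the packing formula.
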